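\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{tikz}

\newcommand{\arr}{\mathcal{A}}

\begin{document}
\title{A Short Completeness Proof for Prioritized Multi-Robot Ordered Storage and Retrieval at Maximum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Ordered Storage and Retrieval}
\institute{}
\maketitle

\begin{abstract}
In a warehouse without aisles, a robot that rests in the wrong cell can trap a load. Zhang, Geft, Yu and Bekris gave an online prioritized planner that fills and then empties a rectangular grid in prescribed orders, and proved it complete for relocation-free arrangements and at most $C$ robots, where $C$ is the number of columns. This paper gives a simpler proof for the same planner in the same setting: robots start on the front row for storage and anywhere in the storage area for retrieval, the departure order is known, the single-robot search is complete, and robots sent to the back row choose non-obstructing cells. The difficulty is to show that a robot has somewhere to go after a delivery. We construct $C$ disjoint zones such that every load can leave within its own zone. One zone contains no other robot, and it provides the destination. This replaces the original analysis of shortest retrieval paths and their exit columns.
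\end{abstract}

\section{Introduction}

Automated warehouses can save floor space by giving up aisles and storing a load in every cell of a grid~\cite{gue}. If the arrival and departure orders are known and the grid has at least three columns, the loads can be arranged so that, moved one at a time, none has to be relocated~\cite{stormr}. High throughput, however, calls for many robots, and these can block the very paths on which the arrangement relies.

Zhang, Geft, Yu and Bekris~\cite{zhang} address this with a prioritized planner, which they prove complete for any relocation-free arrangement and any fleet of $m\le C$ robots, where $C$ is the number of columns. Their robots rest beneath stored loads, where no other load needs to pass. The hard part of the proof concerns retrieval, when a robot finds no accessible load to rest under. It must then park in the back row without cutting off any load that has yet to depart.

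This paper finds the robot a destination by dividing the free space and the loads into $C$ disjoint zones, each of which can be emptied without using the others. The other $m-1$ robots miss some zone. If that zone has a load, the robot can rest under it. If not, no load needs the zone, and the robot can park there.

\medskip\noindent\textbf{Contributions:} The algorithms and the two completeness theorems are due to~\cite{zhang}. This work provides:
\begin{itemize}
\item A short, self-contained proof of both theorems, based on the zone construction (Lemma~\ref{lem:zones}). As in~\cite{zhang}, the single-robot search is complete, the departure order is an input, storage starts with the robots on the front row, retrieval starts with them in the storage area, and back-row parking uses non-obstructing cells. The proof covers every choice among such cells.
\item Two small instances showing that the last two conditions cannot be dropped.
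\end{itemize}

\section{Related Work}

\textbf{High-Density Storage and Retrieval.}
Relocation-free arrangements are constructed in~\cite{stormr}, and arrangements that tolerate perturbed departure orders in~\cite{robust}. Both works move one load at a time. The closest work is~\cite[Theorems 1 and 2]{zhang}, which contains the only earlier proof of these multi-robot guarantees that we know of.

That proof is an induction over the loads. To find a parking cell, it takes a shortest future retrieval path for each load that has a robot beneath it, and argues that protecting these paths protects all other loads. It then picks a column through which none of the paths exits, shows that the column is empty, and shows that none of the paths crosses it. A closing remark accounts for robots parked earlier. We retain from it the count $m-1<C$ and the use of straight runs along empty columns. Applying the count to disjoint zones removes the need for shortest paths, for the reduction to loads above robots, and for the two arguments about the chosen column. Robots parked earlier are counted like all others. Our storage proof is a condensed form of the one in~\cite{zhang}.

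\textbf{Prioritized Planning.}
Prioritized planning~\cite{erdmann} is incomplete in general, but has complete variants when resting places never separate the endpoints of a task~\cite{cap,ma}. Arguing from a state in which all motion has ceased is standard in this literature and is also done in~\cite{zhang}. The form in Lemma~\ref{lem:stall}, a contradiction after the last commitment, appears for example in~\cite{haven}. Peasgood, Clark and McPhee~\cite{peasgood} use a spanning tree to keep robot paths clear. Our zones grow by attaching each new path where it first meets what is already built, a familiar way to construct forests (see, e.g.,~\cite{wilson}).

\section{Problem Formulation}

\textbf{Environment and Robots.}
We use the model of~\cite{zhang}. The storage area $W$ is an $R\times C$ grid whose top row is the \emph{back row} and whose bottom row is the \emph{front row}. Below the front row is the \emph{I/O row}, and below that is a conveyor. There are $n=RC$ loads and $m$ robots, with $1\le m\le C$. Robots travel in $W$ and the I/O row. In one timestep a robot advances one cell, turns in place by $90^\circ$, picks up a load, drops one off, or waits. No two robots and no two loads may share a cell, but an unloaded robot may be beneath a load. A robot may enter a cell that another is just leaving only if both move in the same direction.

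\textbf{Operational Phases.}
An \emph{arrangement} $\arr$ gives each load $\ell$ its own cell $\arr[\ell]\in W$. In \emph{storage}, $W$ starts without loads, and each load must be brought to its cell. Loads arrive in the order $A=(a_1,\dots,a_n)$. Whenever the conveyor is empty it receives the next $C$ of them, one per column, and it pushes each onto the I/O row just before its planned pickup. In \emph{retrieval}, $W$ starts full and all loads must be brought to the I/O row, from which the conveyor removes them in the order $D=(1,\dots,n)$. An algorithm is \emph{complete} if it always finishes its phase in finite time without collisions.

\section{Preliminaries}

A \emph{path} is a sequence of cells in which consecutive cells share a side.

\begin{definition}
An \emph{exit} of load $\ell$ is a path from $\arr[\ell]$ to the I/O row that avoids the cells of the later loads $\ell+1,\dots,n$. The arrangement \emph{satisfies $D$} if every load has an exit. It \emph{satisfies $A$} if, for every $k$, some path from $\arr[a_k]$ to the I/O row avoids the cells of $a_1,\dots,a_{k-1}$.
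\end{definition}

These are the relocation-free conditions of~\cite{stormr,zhang}.

\section{Prioritized Planning Algorithm}

This section restates the planner of~\cite{zhang}. A robot is \emph{idle} if it has no queued actions. At each timestep, idle robots try one after another to plan a trajectory that avoids all existing reservations. A successful trajectory is queued, reserved, and executed unchanged. Each robot's starting cell, and later the last cell of its trajectory, stays reserved until it queues another trajectory. Execution is therefore collision-free. The single-robot search, space-time A*, is complete: it finds a trajectory whenever one exists. This includes the empty trajectory of a robot already at its goal.

\subsection{Storage}

The idle robots are tried in order of distance to the pickup cell of the first unclaimed load $a_k$ of $A$. The robot being tried plans to collect $a_k$, carry it to $\arr[a_k]$, and stay beneath it. On success it claims $a_k$. Otherwise it waits and the next robot is tried.

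\subsection{Retrieval}

Idle robots holding a claim are tried first, in the departure order of their loads. The others follow in order of distance to the first unclaimed load of $D$.

A robot without a claim plans to go beneath the first unclaimed load, and claims it on success. A robot holding a claim on load $k$ waits until the delivery of $k-1$ is queued, if $k>1$. It then plans a \emph{delivery}, which carries $k$ to the I/O row and continues to the first feasible destination in this list:
\begin{enumerate}
\item[(a)] the first unclaimed load, which the robot then claims;
\item[(b)] any unclaimed load, trying the closest first, without claiming it;
\item[(c)] a non-obstructing cell of the back row.
\end{enumerate}
Queuing the delivery discharges the claim on $k$. A robot whose planning fails tries again at the next timestep.

A load is \emph{pending} until its delivery is queued. A robot that uses (c) is \emph{parked} until it next claims a load, and $P$ denotes the set of back-row cells assigned to parked robots. A cell $c$ is \emph{non-obstructing} if parking there blocks no later retrieval, that is, if each of the loads $k+1,\dots,n$ has an exit avoiding $P\cup\{c\}$. This can be tested with one graph search per load. The pseudocode of~\cite{zhang} names only the back row as the destination in (c). The requirement that the cell be non-obstructing comes from the accompanying text and proof, and it is needed (Remark~\ref{rem:needed}).

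\section{Properties}

Both theorems are proved by ruling out the following state.

\begin{lemma}\label{lem:stall}
A run of either algorithm that never finishes reaches a \emph{stall}: all robots are idle, no load is on the I/O row, and every planning attempt fails.
\end{lemma}

\begin{proof}
Each successful attempt claims or delivers a load, so at most $2n$ attempts succeed, and eventually all their trajectories end. In storage, every load pushed onto the I/O row has then been collected. In retrieval, the delivered loads form a prefix of $D$, so the conveyor removes them all. \qed
\end{proof}

In a stall, a robot can follow any path that avoids the other robots and, while it carries a load, the other loads. In particular, \emph{any cell can be reached by a robot nearest to it} in grid distance, since another robot on the way would be nearer.

\begin{theorem}\label{thm:storage}
If $\arr$ satisfies $A$ and the $m\le C$ robots start on the front row, then the storage algorithm is complete.
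\end{theorem}

\begin{proof}
Consider a stall, and let $a_k$ be the first unclaimed load. The earlier loads are stored, so $a_k$ is on the conveyor. Take a path $\pi$ from $\arr[a_k]$ to the I/O row that avoids the stored loads. We may assume that from its first front-row cell $f$ it steps down to an I/O cell $e$ and ends. Every robot is under a stored load or still on the front row, so only $f$ can hold a robot on $\pi$, and such a robot is the unique one nearest to $e$. Hence a robot nearest to $e$ can reach the I/O row, collect $a_k$, carry it along that row to $e$, and follow $\pi$ backwards. This contradicts the stall. \qed
\end{proof}

Retrieval rests on the next lemma, which involves neither robots nor timing. Figure~\ref{fig:zones} illustrates it.

\begin{lemma}\label{lem:zones}
Let $P$ be a set of back-row cells, and suppose that every load remaining in $W$ has an exit avoiding $P$. Then there are $C$ disjoint connected sets of cells, called \emph{zones}, such that
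\begin{enumerate}
\item[(i)] each zone contains an I/O cell, and also a load or a back-row cell;
\item[(ii)] each remaining load has an exit that avoids $P$ and stays in one zone.
\end{enumerate}
\end{lemma}

\begin{proof}
Start one zone in each column as a \emph{stem}, which runs from the I/O cell up to and including the first load, or the back-row cell if there is no load. This gives~(i).

Now take the remaining loads in departure order. For load $\ell$, follow an exit avoiding $P$ to its first cell $v$ that lies in a zone, and add the cells before $v$ to that zone. Such a $v$ exists because the stems cover the I/O row, and the zones stay disjoint and connected. It remains to continue from $v$ inside the zone. If $v$ is on a stem, go straight down: the cells below $v$ hold no loads and are not in the back row. Otherwise $v$ lies on the exit already built for an earlier load. Follow that exit, which avoids $P$ and all loads later than $\ell$. This gives~(ii). \qed
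\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.7]
\fill[red!20] (7,3) rectangle (8,4);
\fill[green!25] (8,3) rectangle (9,4);
\foreach \s in {0,7}{
  \begin{scope}[shift={(\s,0)}]
  \fill[red!20] (0,0) rectangle (1,3);
  \fill[blue!20] (1,0) rectangle (2,3);
  \fill[green!25] (2,0) rectangle (3,4);
  \fill[yellow!40] (3,0) rectangle (4,4);
  \draw[gray] (0,0) grid (4,4);
  \draw[thick] (0,1) -- (0,4) -- (4,4) -- (4,1);
  \node at (0.5,3.5) {12};
  \node at (1.5,3.5) {9};
  \node at (0.5,2.5) {11};
  \node at (1.5,2.5) {10};
  \draw (1.5,3.5) circle (0.38);
  \draw (0.5,2.5) circle (0.38);
  \draw (1.5,2.5) circle (0.38);
  \foreach \z in {1,2,3,4}{\node at (\z-0.5,0.5) {$Z_{\z}$};}
  \node[left] at (0,0.5) {I/O};
  \end{scope}
}
\draw[->,thick] (8.9,3.5) -- (9.5,3.5) -- (9.5,1);
\node at (10.5,3.5) {$c$};
\end{tikzpicture}
\caption{The stems (left) and the finished zones (right), with four loads remaining. Circles mark three robots beneath loads, and a fourth robot needs a destination. The third column is empty, but load 9 leaves through it and so belongs to $Z_3$. Zone $Z_4$ contains no robot and provides the parking cell $c$.}
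\label{fig:zones}
\end{figure}

\begin{theorem}\label{thm:retrieval}
If $\arr$ satisfies $D$ and the $m\le C$ robots start anywhere in $W$, then the retrieval algorithm is complete, whichever non-obstructing cells it chooses in~(c).
\end{theorem}

\begin{proof}
At all times, every pending load has an exit avoiding $P$: this holds initially, and $P$ gains only non-obstructing cells. Also, every idle robot is parked or under a pending load: $W$ starts full, every trajectory ends in one of these two ways, and a load is delivered only by the robot resting beneath it.

Consider a stall, with loads $k,\dots,n$ pending. If $k$ were unclaimed, no robot would hold a claim, and a robot nearest to $\arr[k]$ could claim it. So some robot $r$ holds the claim on $k$ and stands beneath it. An exit of $k$ avoiding $P$ meets no other load and no parked robot, hence no other robot. Thus $r$ can carry $k$ to the I/O row, which is free of robots, and drop it off.

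Apply Lemma~\ref{lem:zones} to the loads $k+1,\dots,n$. Since $m-1<C$, some zone $Z$ contains none of the other robots, and $r$, now unloaded, can reach every cell of $Z$ from the I/O row. If $Z$ contains a load, that load is unclaimed because no robot is beneath it, so (b) is feasible. Otherwise $Z$ contains a back-row cell by~(i). By~(ii), every remaining load has an exit avoiding both $P$ and $Z$, so that cell is non-obstructing and (c) is feasible. Either way $r$ can plan a delivery, which contradicts the stall. \qed
\end{proof}

\begin{remark}\label{rem:needed}
Theorem~\ref{thm:retrieval} fails if robots may park in arbitrary empty back-row cells, or if they may start on the I/O row. Consider these two arrangements, both satisfying $D$ and drawn with the back row on top:
\[
\begin{array}{|c|c|c|}\hline \;5\;&\;4\;&\;3\;\\ \hline 6&1&2\\ \hline\end{array}
\qquad\qquad
\begin{array}{|c|c|c|c|}\hline \;4\;&\;3\;&\;7\;&\;8\;\\ \hline 1&2&5&6\\ \hline\end{array}
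\]
In each, three robots start beneath loads $1,2,3$ and claim them. On the left, they deliver these loads and claim $4,5,6$ by~(a). If the robot that delivers $4$ parks at $\arr[4]$, it never moves again and load $5$ is trapped. On the right, start a fourth robot on the I/O cell below load $1$. It cannot reach any of the loads $1,2,3,4$, so it never moves and load $1$ is trapped. The latter situation does not arise after storage, which leaves every robot in $W$.
\end{remark}

\section{Conclusion}

For relocation-free arrangements and at most $C$ robots, the completeness of the retrieval planner of~\cite{zhang} reduces to a pigeonhole argument over $C$ disjoint zones. The zone construction uses little of the grid: only that the columns are disjoint paths, one from each I/O cell, that meet the back row exactly at their last cells. It may therefore be useful for the layouts with obstacles or several open sides that~\cite{zhang} proposes for future work.

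\end{document}
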